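# Noisy Parity with Quantum Memory: Random Audits, Priced Samples, and a Tight Space Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees random parity equations in $n$ unknowns, each correct with probability $(1+\gamma)/2$. It can solve them by storing $O(n/\gamma^2)$ equations in $O(n^2/\gamma^2)$ bits. Garg, Kothari, Liu and Raz conjectured that much less memory forces exponentially many samples, and this was recently proved for classical memory. For quantum memory, the best bound we know of is $\Omega(n^2)$, which does not grow with the noise. We show that a one-pass quantum learner needs $\Omega(n^2/\gamma^2)$ qubits or $2^{\Omega(n)}$ samples, for every $\gamma\ge2^{-cn/\log n}$. For $\gamma$ below an absolute constant, the bound also holds for distinguishing the stream from noise, and for every class of $2^n$ pairwise uncorrelated concepts. The proof turns the randomly purchased, reweighted verification of Wang (2026) into a tool of analysis. We run the learner backwards and audit a random half of the samples that it retains. An algebraic identity then converts this backward description into a forward simulation.

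## 1 Introduction

A stream is easy to learn from when a short summary preserves what matters. Counts suffice for a histogram, and a running average suffices for a mean. Noisy parity equations offer no such summary. Each one takes $n$ bits to write down and carries about $\gamma^2$ bits of information about the secret. Adding $k$ equations together saves space but lowers their bias to $\gamma^k$.

This suggests that a bit of information costs $n/\gamma^2$ bits of memory, so that the whole secret costs $n^2/\gamma^2$. Garg et al. (2021) conjectured that no learner pays less without reading exponentially many samples. We ask whether quantum memory lowers the price.

**Why quantum memory is different.** The classical method of Raz (2017) stops the computation whenever the true secret becomes too likely given the memory. Stopping only removes probability mass, so it cannot help the learner. Quantum states do not allow this step. A memory in a pure state proportional to $|\text{blank}\rangle+\delta|x\rangle$ has a small component that knows the secret $x$. Every positive operator below this state is a multiple of it, so the informed component cannot be removed by discarding mass. Our proof never stops the computation.

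**Audits as a tool of analysis.** Wang (2026) values evidence by its information per unit price. That paper's learner buys a check on an independent coin flip and reweights the result, which keeps its estimate unbiased. We apply the same device to the samples that a memory retains. An *audited* sample enters a classical ledger at twice its bias. A *declined* sample is averaged out and charged to the memory at $\Omega(n)$ qubits. The coin is fair, so the number of audits is comparable to the number of declines, and the ledger stays short.

**Contributions.**

1. *A tight bound for quantum memory* (§3). With at most $cn^2/\gamma^2$ qubits and $2^{cn}$ samples, a learner can neither find the secret nor detect that there is one.
2. *An audit tree* (§4). We split the learner's evolution on pure noise into completely positive maps indexed by classical ledgers. The tree does not depend on the secret.
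3. *A reversal argument* (§5). The tree gives an approximate left inverse of the learner's evolution equation. We show that it is also an approximate right inverse. This step replaces classical stopping.

**Results in brief.** The table lists the memory needed to learn parity from $2^{o(n)}$ samples.

| memory | lower bound | source |
|---|---|---|
| classical | $\Omega(n^2)$ | Raz (2016) |
| classical | $\Omega(n^2/\gamma)$ | Garg et al. (2021) |
| classical | $\Omega(n^2/\gamma^2)$ | arXiv:2612.49123; arXiv:2612.50783 |
| quantum | $\Omega(n^2)$ | Hamoudi et al.; arXiv:2612.45339 |
| quantum | $\Omega(n^2/\gamma^2)$ for $\gamma\ge2^{-cn/\log n}$ | this paper |

**Organization.** Section 2 discusses earlier work, and Section 3 states the model and the theorem. Sections 4 and 5 give the two halves of the argument, and Section 6 discusses its scope. All proofs are in the appendices.

## 2 Related work

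**Memory and samples.** Raz (2016) proved the quadratic memory bound for noiseless parity conjectured by Steinhardt et al. (2016). Raz (2017) and Garg et al. (2018) extended it to spectral and extractor conditions, and Lyu et al. (2023) to a constant number of passes. We take from this line the principle that a sample which advances a fixed target is exponentially rare.

**Noisy labels.** Garg et al. (2021) proved the bound $\Omega(n^2/\gamma)$ and stated the conjecture. Two recent preprints, arXiv:2612.49123 and arXiv:2612.50783, prove it for classical learners. We do not use them, and we claim no novelty for the classical case.

**Quantum memory.** Liu et al. (2023) showed that parity learning needs $\Omega(n^2)$ classical bits, $\Omega(n)$ qubits, or exponentially many samples. Hamoudi et al. and arXiv:2612.45339 raised the quantum bound to $\Omega(n^2)$. These theorems apply to noisy labels because a learner can add noise itself, but that reduction gains nothing as $\gamma$ decreases.

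**Priced and reweighted evidence.** Inverse-propensity weighting goes back to Horvitz and Thompson (1952) and underlies doubly robust estimation (Dudík et al., 2011). Wang (2026) combines it with a ledger of priced audits, and proves sample lower bounds by comparison with a world in which a label is a fair coin. We use the same three ingredients, with qubits as the currency. That paper does not consider space lower bounds for learning.

**Large spectra.** Chang (2002) bounds the number of independent large Fourier coefficients of a dense set. Wootters (2013) and Rudra and Wootters (2014) prove related statements for randomly punctured codes. Lemma 9 is a statement of this kind for audited samples, proved by the standard method of approximating an average by a random sample.

## 3 Streaming learners with quantum memory

Let $\mathcal A$ and $\mathcal X$ be finite sets and $\mathcal Z=\mathcal A\times\{\pm1\}$. Expectations over $a\in\mathcal A$, $x\in\mathcal X$ and $z\in\mathcal Z$ are uniform. We write $\log$ for $\log_2$, and $\pm g\le\omega$ for $-\omega\le g\le\omega$ in the positive semidefinite order. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$.

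**Definition 1 (Mixing class).** A matrix $M\in\{\pm1\}^{\mathcal A\times\mathcal X}$ is *$n$-mixing* if every $g:\mathcal X\to\mathbb R$ satisfies
$$\mathbb E_a\big(\mathbb E_xM(a,x)g(x)\big)^2\le2^{-n}\,\mathbb E_xg(x)^2 .$$

By Bessel's inequality, any matrix with at least $2^n$ columns, all pairwise orthogonal, is $n$-mixing. Parity is the case $M(a,x)=(-1)^{a\cdot x}$ on $\{0,1\}^n$. Taking $g$ to be the indicator of a point shows that $|\mathcal X|\ge2^n$.

For $z=(a,b)$ put $e_z(x)=bM(a,x)$. Under the secret $x$, samples are independent, and each equals $z$ with probability $(1+\gamma e_z(x))/|\mathcal Z|$.

**Definition 2 (Quantum streaming learner).** A learner with $S$ qubits and $T$ samples consists of an initial state $\sigma_0$ on $\mathbb C^{2^S}$, a quantum channel $\Phi_{t,z}$ on that space for each $t\le T$ and $z\in\mathcal Z$, and a final measurement. It applies $\Phi_{t,z}$ when its $t$-th sample is $z$.

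Computation within a step is unrestricted, and classical memory counts towards $S$. Define
$$\Phi_t=\mathbb E_z\Phi_{t,z},\qquad V_t^x=\mathbb E_z\,e_z(x)\Phi_{t,z},\qquad \Phi_{t\leftarrow u}=\Phi_t\cdots\Phi_{u+1},$$
with $\Phi_{t\leftarrow t}$ the identity. The memory state under the secret $x$ satisfies
$$\rho_0(x)=\sigma_0,\qquad\rho_t(x)=(\Phi_t+\gamma V_t^x)\,\rho_{t-1}(x).$$
In the *reference world*, where labels are fair coins, the state is $\sigma_t=\Phi_{t\leftarrow0}\sigma_0$.

**Theorem 3 (Quantum space bound).** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $M$ be $n$-mixing, and suppose that
$$2^{-cn/\log n}\le\gamma\le c,\qquad S\le cn^2/\gamma^2,\qquad T\le2^{cn}.$$
Then every learner with $S$ qubits and $T$ samples satisfies:

1. (Simulation.) For every $t\le T$ there are Hermitian operators $\hat\rho_t(x)$ with $\pm\hat\rho_t(x)\le2^{n/16}\sigma_t$ and $\mathbb E_x\|\rho_t(x)-\hat\rho_t(x)\|_{\rm tr}\le2^{-n/16}$.
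2. (Search.) The learner outputs a uniformly random secret with probability at most $2^{1-n/16}$.
3. (Detection.) $\|\mathbb E_x\rho_T(x)-\sigma_T\|_{\rm tr}\le2^{-n/20}$.

**Corollary 4 (Noisy parity).** There is an absolute constant $c'>0$ such that, for large $n$ and all $\gamma\in[2^{-c'n/\log n},1]$, the least number of qubits with which parity can be learned with probability $2/3$ from at most $2^{c'n}$ samples is $\Theta(n^2/\gamma^2)$.

**Remark 5 (Hidden events).** In the class of Wang (2026), an action-corrected verified outcome is a parity of the reports with bias $\mu^k$, where $k$ hidden events each have reliability $\mu$. Suppose that there are $2^n$ candidate parities and that $\mu^k$ lies in the range of Theorem 3. Learning from subexponentially many outcomes then needs $\Omega(n^2\mu^{-2k})$ qubits, although the optimal policy keeps a single bit.

## 4 The audit tree

From here on we assume the hypotheses of Theorem 3. A small absolute constant $\alpha$ is fixed in Appendix B.3. Then $c$ is chosen small in terms of $\alpha$, and $n_0$ large in terms of both. Set
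$$\lambda=2\gamma,\qquad m=\Big\lfloor\frac{\alpha^2n}{12\gamma^2}\Big\rfloor,\qquad N=3m,\qquad W=24\sqrt{nN},\qquad\nu=2^{-n/8}.$$
These choices give
$$\lambda\le1,\quad\lambda^2N\le\alpha^2n,\quad m\ge n,\quad S\le\frac{mn}{100},\quad2T\le2^{n/200},\quad N\le2^{3cn/\log n}\le2^{n/20}.\tag{1}$$

### 4.1 Flagging and auditing a sample

We represent a completely positive map $\Psi$ by the positive operator $\Pi(\Psi)$ on two copies of the memory defined by
$$\operatorname{Tr}[f\,\Psi(g)]=\operatorname{Tr}[\Pi(\Psi)(f^{\mathsf T}\otimes g)].$$
This is the representation of Choi (1975), up to a transpose, so every positive operator defines a completely positive map. The identity map has $\|\Pi\|=2^S$. Since $\Pi(\Psi\Phi)=(\mathrm{id}\otimes\Phi^\dagger)\Pi(\Psi)$, composing with a channel $\Phi$ on the right does not increase $\|\Pi\|$.

**Definition 6 (Audit tree).** Fix an end time $t\le T$. Each node $p$ has a time, a completely positive map $\Psi_p$, and a *height* $h_p$ with $\Pi(\Psi_p)\le h_pI$. The root has time $t$, the identity map, and height $2^S$.

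For a node $p$ at time $u\ge1$, put $\Pi_z=\Pi(\Psi_p\Phi_{u,z})$ and $\bar\Pi=\mathbb E_z\Pi_z$. Let $R$ be the spectral projector of $\bar\Pi$ onto its eigenvalues above $\nu h_p$. Define the *flagged map* $\Psi'_{p,z}$ by
$$\Pi(\Psi'_{p,z})=(I-R)\Pi_z(I-R).$$
The children of $p$ have time $u-1$ and are as follows.

| child | map | height |
|---|---|---|
| quiet | the map represented by $R\bar\Pi R$ | $h_p$ |
| declined | $\frac12\mathbb E_z\Psi'_{p,z}$ | $\nu h_p$ |
| audited, one for each $z$ | $\frac1{2\lvert\mathcal Z\rvert}\Psi'_{p,z}$ | $h_p/\lvert\mathcal Z\rvert$ |

The heights are valid because $\Pi_z\le h_pI$ and $(I-R)\bar\Pi(I-R)\le\nu h_pI$. Since $R$ commutes with $\bar\Pi$,
$$\sum_{p'\text{ child of }p}\Psi_{p'}=\Psi_p\Phi_u,\qquad\text{and hence}\qquad\sum_{p\text{ at time }u}\Psi_p=\Phi_{t\leftarrow u}.\tag{2}$$

The flagged map is the part of the evolution that is small on average over $z$. It includes any part that is specific to one value of $z$, as happens when the memory stores the sample. The remainder hardly responds to the label.

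**Lemma 7 (Only flagged maps carry signal).** Let $p$ be a node at time $u\ge1$. Let $f(x)$ and $g(x)$ be Hermitian, with $\|f(x)\|\le1$ and $\pm g(x)\le\omega$ for all $x$. Then
$$\Big|\mathbb E_x\mathbb E_z\,e_z(x)\operatorname{Tr}\big[f(x)\,(\Psi_p\Phi_{u,z}-\Psi'_{p,z})(g(x))\big]\Big|\le2^{1-7n/16}\operatorname{Tr}\Psi_p\Phi_u(\omega).$$

### 4.2 The ledger and its price

Fix $u\le t$ and a state $\omega$. Give a node $p$ at time $v\ge u$ the weight $\mathbb P(p)=\operatorname{Tr}\Psi_p\Phi_{v\leftarrow u}(\omega)$. By (2), this defines a random path from the root to time $u$. The next two lemmas hold for every $t$, $u$ and $\omega$.

**Lemma 8 (Price of audits).**

1. The path has at least $N$ audits with probability at most $2^{1-n/2}$.
2. Let $\mathcal A'\subseteq\mathcal A$ have density at most $\theta$. The probability that at least $k$ audited samples have $a\in\mathcal A'$ is at most $(2T\theta/\nu)^k$.

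For each secret $x$, every node carries a *ledger*, which is a list of signs. The root's ledger is empty. A ledger is *open* if it has fewer than $N$ entries and their sum has absolute value at most $W$. Otherwise it is *closed*. Passing to an audited child with sample $z$ appends $e_z(x)$ if the ledger is open. In all other cases the ledger is unchanged.

Define $Q_k(p,x)$ from the entries $y_i$ of the ledger by
$$\prod_i(1+\lambda y_i\zeta)=\sum_{k\ge0}Q_k(p,x)\,\zeta^k,$$
and put $\varphi(k)=71\sqrt{\alpha nk}-k$. Note that $\max_k\varphi(k)=O(\alpha n)$.

**Lemma 9 (Ledgers stay open and small).**

1. For a random path and an independent uniform $x$, the final ledger is closed with probability at most $2^{-n/6}$.
2. $|Q_k(p,x)|\le e^{\varphi(k)}$ for all $p$, $x$ and $k$.

The exponent $2$ in $\gamma^{-2}$ enters here. A ledger of $N$ signs has a sum of order $\sqrt{nN}$, so its effect is $\exp O(\gamma\sqrt{nN})$. We can therefore afford $N$ of order $n/\gamma^2$.

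## 5 From backward audits to a forward simulation

A *trajectory* is a family $g=(g_t(x))_{0\le t\le T,\,x\in\mathcal X}$ of Hermitian operators. The true states solve $\rho=\sigma+G\rho$, where
$$(Gg)_t(x)=\gamma\sum_{u=1}^t\Phi_{t\leftarrow u}V_u^x\,g_{u-1}(x).$$

**Definition 10 (Gain and size).** An *envelope* is a sequence of positive operators with $\omega_t\ge\Phi_t(\omega_{t-1})$ for all $t$. It *covers* $g(x)$ if $\pm g_t(x)\le\omega_t$ for all $t$.

- $\|g\|_\infty$ is the infimum of $\operatorname{Tr}\omega_T$ over envelopes that cover $g(x)$ for every $x$.
- $\|g\|_1$ is the infimum of $\mathbb E_x\operatorname{Tr}\omega_T(x)$ over families of envelopes such that $\omega(x)$ covers $g(x)$.

Let $L$ be a linear operator on trajectories that acts separately for each $x$. Its *gain* is the least $B$ such that $B\omega$ covers $(Lg)(x)$ whenever $\omega$ covers $g(x)$. Its *size* is $\sup\{\|Lg\|_1:\|g\|_\infty\le1\}$.

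Gain and size are subadditive, gain is submultiplicative, and
$$\operatorname{size}(LL')\le\min\{\operatorname{gain}(L)\operatorname{size}(L'),\ \operatorname{size}(L)\operatorname{gain}(L')\}.\tag{3}$$
Also,
$$\max_t\mathbb E_x\|g_t(x)\|_{\rm tr}\le\|g\|_1\le\sum_t\mathbb E_x\|g_t(x)\|_{\rm tr},\tag{4}$$
where the upper bound uses the envelopes $\omega_t(x)=\sum_{u\le t}\Phi_{t\leftarrow u}|g_u(x)|$.

**Proposition 11 (Audit operators).** There are operators $L_0=I,L_1,\dots,L_N$ and $L_{N+1}=0$ such that, for $1\le k\le N+1$,
$$\operatorname{gain}(L_k)\le Ne^{\varphi(k-1)},\qquad\operatorname{size}(L_{k-1}G-L_k)\le\tau:=T^22^{-n/8}\max_je^{\varphi(j)}.$$

Thus $\sum_kL_k$ is an approximate left inverse of $I-G$. This cannot yet be applied to $\rho$, because size controls only bounded inputs, and boundedness of $\rho$ is what we want to prove. We need the factors in the other order.

**Proposition 12 (Reversal).** The operators of Proposition 11 satisfy
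$$\sum_{k=1}^{N+1}\operatorname{size}(GL_{k-1}-L_k)\le\tau\exp O(\alpha n+\log N\log\log N),$$
with an absolute implied constant.

The proof shows that the defect $D$, viewed as a series in the degree, equals $-D^2$ up to a small term. In each product contributing to degree $k$, one factor has degree at most $k/2$, and (3) lets us use the smallness of either factor. Errors are therefore amplified once per doubling of the degree. The logarithms of these amplifications are dominated by a geometric series, apart from a few low degrees.

## 6 Discussion

**Summary.** Quantum memory lowers the space needed for noisy parity by at most a constant factor. A retained sample costs $\Omega(n)$ qubits whether it is stored alone, in a sum, or in superposition.

**Application scenarios.** Part 3 of Theorem 3 says that a stream of up to $2^{cn}$ noisy parities under an $n$-bit key looks uniform to any one-pass observer with $cn^2/\gamma^2$ qubits. No computational assumption is involved. Raising the noise increases the tolerated quantum storage without lengthening the key.

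**Future directions.** Three cases are not settled here.

- For $\gamma<2^{-cn/\log n}$ we obtain only the bound at that threshold, which is $2^{\Omega(n/\log n)}$ qubits. The restriction comes from the term $\log N\log\log N$ in Proposition 12.
- For mixing classes other than parity, we do not treat $\gamma>c$.
- We do not treat multiple passes.

## Guide to the appendices

Appendix A analyses the tree. Appendix B builds the operators and proves the main results.

| Result | Proof | Main tools |
|---|---|---|
| Lemma 7 | A.1 | Cauchy–Schwarz; mixing |
| Lemma 8 | A.2 | heights; fairness of the audit coin |
| Lemma 9 | A.3 | Lemma 8; Hoeffding's inequality; Cauchy's estimate |
| Proposition 11 | B.1 | Lemmas 7 and 9 |
| Proposition 12 | B.2 | a quadratic identity; inequality (3) |
| Theorem 3 | B.3 | Propositions 11 and 12; contractivity of channels |
| Corollary 4 | B.4 | Theorem 3; the noiseless bound for $\gamma>c$ |

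## Appendix A. Proofs for Section 4

> **Roadmap.** Appendix A.1 uses the fact that the projector $R$ does not depend on the sample. Appendix A.2 charges declines to the memory and compares audits with declines. Appendix A.3 shows that no dense set of secrets correlates strongly with many audited samples.

Applying Definition 1 to the real and imaginary parts of each entry gives the following fact. If $\|Y(x)\|\le1$ for all $x$ and $Y_z=\mathbb E_xe_z(x)Y(x)$, then every fixed matrix $H$ satisfies
$$\mathbb E_z\|Y_zH\|_F^2\le2^{-n}\|H\|_F^2.\tag{5}$$

### A.1 Proof of Lemma 7 (only flagged maps carry signal)

Write $h=h_p$ and $\Omega=I\otimes\omega$, and let
$$w=\operatorname{Tr}\Omega\bar\Pi=\operatorname{Tr}\Psi_p\Phi_u(\omega).$$
Since $\pm g(x)\le\omega$, we have $f(x)^{\mathsf T}\otimes g(x)=\Omega^{1/2}Y(x)\Omega^{1/2}$ for a Hermitian contraction $Y(x)$. Moreover,
$$\Pi_z-(I-R)\Pi_z(I-R)=\Pi_zR+R\Pi_z(I-R).$$
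The quantity to be bounded is therefore the absolute value of
$$\mathbb E_z\operatorname{Tr}\big[(\Omega^{1/2}\Pi_z)(R\Omega^{1/2}Y_z)\big]+\mathbb E_z\operatorname{Tr}\big[(\Pi_z(I-R)\Omega^{1/2})(Y_z\Omega^{1/2}R)\big].$$
We have $\Pi_z^2\le h\Pi_z$ and $(I-R)\bar\Pi(I-R)\le\bar\Pi$. So in each trace the first factor has mean squared Frobenius norm at most $hw$.

The second factors are adjoints of each other. By (5) and $R\le\bar\Pi/(\nu h)$, their mean squared norm is at most
$$2^{-n}\operatorname{Tr}\Omega R\le2^{-n}w/(\nu h).$$
By Cauchy–Schwarz, each of the two terms is at most $w\sqrt{2^{-n}/\nu}=2^{-7n/16}w$ in absolute value. ∎

### A.2 Proof of Lemma 8 (price of audits)

*Part 1.* A path with at least $N$ audits makes either its $m$-th decline or its $N$-th audit first.

Consider the nodes at which the $m$-th decline occurs, after $i<N$ audits. Such a node is determined by the times and types of its $i+m$ steps that are not quiet, and by its $i$ samples. There are at most $(2T)^{i+m}|\mathcal Z|^i$ of them. Each has probability at most
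$$2^Sh_p=2^{2S}\nu^m|\mathcal Z|^{-i}.$$
By (1), the first case has probability at most
$$N2^{2S}(2T)^{4m}\nu^m\le2^{n/20+mn/50+mn/50-mn/8}\le2^{-n}.$$

At every node, the audited children together have the same probability as the declined child. Hence $(3/2)^{\#\text{audits}}(1/2)^{\#\text{declines}}$ is a nonnegative martingale starting at $1$. In the second case it reaches $(3/2)^{3m}2^{-m}=(27/16)^m$. By Ville's inequality this has probability at most $(16/27)^m\le2^{-n/2}$.

*Part 2.* Fix $k$ sample indices, and require an audit with $a\in\mathcal A'$ at each of them. Let $F_v$ be the sum of $\Psi_p^\dagger(I)$ over the nodes at time $v$ whose paths meet the requirements at all indices above $v$. Then $F_t=I$. The operator $\Psi^\dagger(I)$ is the partial trace of $\Pi(\Psi)$ over the first copy.

If $v$ is not a required index, (2) gives $F_{v-1}=\Phi_v^\dagger(F_v)$, so the norm does not increase. If $v$ is required, use
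$$(I-R)\Pi_z(I-R)\le2\Pi_z+2R\Pi_zR\le2\Pi_z+2h_pR\le2\Pi_z+2\bar\Pi/\nu.$$
Taking partial traces and summing over the audited children gives
$$F_{v-1}\le\mathbb E_z\big[\mathbf 1\{a\in\mathcal A'\}\Phi_{v,z}^\dagger(F_v)\big]+\frac\theta\nu\,\Phi_v^\dagger(F_v).$$
Thus $\|F_{v-1}\|\le(2\theta/\nu)\|F_v\|$. All $k$ requirements hold with probability $\operatorname{Tr}F_u\omega\le(2\theta/\nu)^k$. A union bound over the indices completes the proof. ∎

### A.3 Proof of Lemma 9 (ledgers stay open and small)

*Part 1.* Call $\mathcal Y\subseteq\mathcal X$ *dense* if its density is at least $2^{-n/4}$, and put $\beta_{\mathcal Y}(a)=\mathbb E_{x\in\mathcal Y}M(a,x)$. For dense $\mathcal Y$, mixing gives $\mathbb E_a\beta_{\mathcal Y}(a)^2\le2^{-3n/4}$.

Fix $\xi\in[2^{-n/16},1]$ and let $r=\lceil16n/\xi^2\rceil$. Call a path *$\xi$-bad* if, for some dense $\mathcal Y$, at least $2r$ of its audited samples have $|\beta_{\mathcal Y}(a)|\ge\xi$. We first show that this has probability at most $2^{-n}$.

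For $\vec x\in\mathcal X^r$ define
$$\mathcal A(\vec x)=\Big\{a:\Big|\frac1r\sum_{i=1}^rM(a,x_i)\Big|\ge\frac\xi2\Big\},$$
and call $\vec x$ *thin* if this set has density at most $2^{-n/2}$. Let a path be $\xi$-bad with witness $\mathcal Y$, and draw $\vec x$ uniformly from $\mathcal Y^r$.

- By Markov's inequality, at most a fraction $16\cdot2^{-5n/8}$ of all $a$ have $|\beta_{\mathcal Y}(a)|>\xi/4$. By Hoeffding's inequality, each other $a$ lies in $\mathcal A(\vec x)$ with probability at most $2e^{-r\xi^2/32}\le2e^{-n/2}$. So $\vec x$ is thin with probability at least $3/4$.
- Each of $2r$ witnessing samples lies outside $\mathcal A(\vec x)$ with probability at most $2e^{-r\xi^2/8}\le2e^{-2n}$. So all of them lie inside with probability at least $3/4$.

Hence, for a $\xi$-bad path, at least a fraction $\frac122^{-nr/4}$ of all tuples in $\mathcal X^r$ are thin and capture $2r$ audited samples. By Lemma 8(2), a fixed thin tuple captures $2r$ audited samples with probability at most
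$$(2T\,2^{-3n/8})^{2r}\le2^{-nr/2}.$$
Averaging over tuples shows that a path is $\xi$-bad with probability at most $2\cdot2^{-nr/4}\le2^{-n}$.

So, with probability at least $1-n2^{-n}$, the path is not $\xi$-bad for any power of two $\xi\in[2^{-n/16},1]$. Fix such a path and a dense $\mathcal Y$. Let $\beta_{(i)}$ be the $i$-th largest value of $|\beta_{\mathcal Y}(a)|$ among the audited samples. We claim that
$$\beta_{(i)}\le12\sqrt{n/i}\qquad\text{for }i\le N.$$
If $\beta_{(i)}<2^{1-n/16}$, this follows from $N\le2^{n/20}$. Otherwise take a power of two $\xi\in(\beta_{(i)}/2,\beta_{(i)}]$. Then $i<2r\le34n/\xi^2<136n/\beta_{(i)}^2$, which proves the claim. It follows that the sum of $|\beta_{\mathcal Y}(a)|$ over any $N$ or fewer audited samples is at most $24\sqrt{nN}=W$.

Let $z_1,z_2,\dots$ be the audited samples in path order, and fix $j\le N$. The set
$$\Big\{x:\sum_{i\le j}e_{z_i}(x)>W\Big\}$$
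is not dense, since averaging the sum over it would contradict the last bound. The same holds with the sign reversed. If the path has fewer than $N$ audits, its ledger is therefore closed for at most a fraction $2N2^{-n/4}$ of secrets. With Lemma 8(1), the total probability is at most
$$2^{1-n/2}+n2^{-n}+2N2^{-n/4}\le2^{-n/6}.$$

*Part 2.* A ledger has at most $N$ entries, and their sum is at most $W+1$ in absolute value. By (1), $\lambda(W+1)\le25\alpha n$. Pairing opposite signs shows that, for $|\zeta|=\varrho\le e$ and $\alpha\le1/2$,
$$\Big|\prod_i(1+\lambda y_i\zeta)\Big|\le\exp\big(\tfrac12\lambda^2N\varrho^2+\lambda(W+1)\varrho\big)\le e^{26\alpha n\varrho}.$$
Cauchy's estimate gives $|Q_k|\le\varrho^{-k}e^{26\alpha n\varrho}$.

For $1\le k\le\alpha n$, take $\varrho=k/(\alpha n)$. Since $\ln y\le\sqrt y$,
$$\ln|Q_k|\le k\ln(\alpha n/k)+26k\le27\sqrt{\alpha nk}\le\varphi(k).$$
For $k>\alpha n$, take $\varrho=e$ to get $\ln|Q_k|\le71\alpha n-k\le\varphi(k)$. Finally, $Q_0=1$. ∎

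## Appendix B. Proofs for Sections 3 and 5

> **Roadmap.** Appendix B.1 defines the operators from the ledgers. The audit probability $1/2$ cancels the doubled bias $\lambda=2\gamma$ there. Appendix B.2 is algebra in the quantities of Definition 10. Appendix B.3 compares the resulting approximate solution with the true states.

### B.1 Proof of Proposition 11 (audit operators)

*Construction.* Use the tree with end time $t$, and suppress $x$ from the notation. Define
$$K^k_{t,u}=\sum_{p\text{ at time }u}Q_k(p)\,\Psi_p,\qquad J^k_{t,u}=\gamma\sum_{\substack{p\text{ at time }u\\\text{ledger open}}}Q_{k-1}(p)\,\mathbb E_z\big[e_z\Psi'_{p,z}\big],$$
and, for $k\ge1$,
$$(L_kg)_t=\sum_{u=1}^tJ^k_{t,u}\,g_{u-1}.$$
An open ledger has fewer than $N$ entries, so $L_{N+1}=0$.

*Gain.* Let $\omega$ cover $g(x)$. Since the flagged maps are positive, Lemma 9(2) gives
$$\pm(L_kg)_t\le\gamma e^{\varphi(k-1)}\sum_{u=1}^t\ \sum_{\substack{p\text{ at time }u\\\text{fewer than }N\text{ audits}}}\mathbb E_z\Psi'_{p,z}(\omega_{u-1}).\tag{6}$$
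Assign to each node $p$ at time $u$ the operator $\Psi_p(\omega_u)$. By (2) and the envelope property, the operators of the children sum to at most that of their parent. The sum over any antichain of the tree is therefore at most $\omega_t$.

For each $j\le N$, the nodes at which the $j$-th audit occurs form an antichain. The double sum in (6) is twice the total over these $N$ antichains, so it is at most $2N\omega_t$. Since $2\gamma\le1$, the gain bound follows.

*Size.* An audit of $z$ from an open ledger changes $Q_k$ to $Q_k+\lambda e_zQ_{k-1}$. Audited children carry the factor $\frac12$, and $\lambda/2=\gamma$. With (2) we obtain, for $k\ge1$,
$$K^k_{t,u-1}=K^k_{t,u}\Phi_u+J^k_{t,u},\qquad K^k_{t,t}=0.$$
Hence $K^k_{t,v}=\sum_{u=v+1}^tJ^k_{t,u}\Phi_{u-1\leftarrow v}$. Inserting the definition of $G$ and exchanging the sums gives
$$(L_kGg)_t=\gamma\sum_{u=1}^tK^k_{t,u}V_u\,g_{u-1}.$$
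This also holds for $k=0$, because $K^0_{t,u}=\Phi_{t\leftarrow u}$. Therefore
$$\big((L_{k-1}G-L_k)g\big)_t=\gamma\sum_{u=1}^t\sum_{p\text{ at time }u}Q_{k-1}(p)\,\mathbb E_z\,e_z\big(\Psi_p\Phi_{u,z}-\mathbf 1\{\text{open}\}\Psi'_{p,z}\big)(g_{u-1}).\tag{7}$$

Suppose that one envelope $\omega$ covers every $g(x)$. By scaling, assume $\operatorname{Tr}\omega_T\le1$, so that $\operatorname{Tr}\omega_u\le1$ for all $u$. To bound the mean trace norm of (7), pair it with an arbitrary Hermitian contraction $f(x)$ and average over $x$. Fix $u$.

- For open ledgers, apply Lemma 7 to each $p$ with the contraction $\mathbf 1\{\text{open}\}e^{-\varphi(k-1)}Q_{k-1}(p,x)f(x)$. Summing over $p$ with (2) gives at most $e^{\varphi(k-1)}2^{1-7n/16}$.
- A closed pair $(p,x)$ contributes at most $e^{\varphi(k-1)}\operatorname{Tr}\Psi_p\Phi_u(\omega_{u-1})$. Apply Lemma 9(1) with the state proportional to $\Phi_u(\omega_{u-1})$. The total is at most $e^{\varphi(k-1)}2^{-n/6}$.

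The two bounds sum to at most $e^{\varphi(k-1)}2^{-n/8}$. Summing over $u$, and then over $1\le t\le T$ with (4), gives size at most $\tau$. ∎

### B.2 Proof of Proposition 12 (reversal)

Let
$$\Gamma=1+N^2\max_ke^{\varphi(k)}=\exp O(\alpha n+\log N).$$
Then $\sum_{k\ge0}\operatorname{gain}(L_k)\le\Gamma$ and $N+1\le\Gamma$. Proposition 11 with $k=1$ gives $\operatorname{gain}(L_1)\le N$ and $\operatorname{size}(G-L_1)\le\tau$.

*The identity.* For a commuting formal variable $s$, define polynomials with operator coefficients by
$$L=\sum_ks^kL_k,\qquad U=I-sL_1,\qquad C=LU-I,\qquad D=UL-I.$$
Then
$$D+D^2=UL(UL-I)=U(LU-I)L=UCL.\tag{8}$$

We have $C_0=0$, and for $1\le k\le N+1$,
$$C_k=(L_k-L_{k-1}G)+L_{k-1}(G-L_1).$$
So $\sum_k\operatorname{size}(C_k)\le2\tau\Gamma$. By (3), every coefficient of $UCL$ has size at most $\tau':=2\tau\Gamma^3$.

The coefficients of $D$ are $D_k=L_k-L_1L_{k-1}$ for $2\le k\le N+1$, and all others vanish. Since $\varphi(k-1)\le\varphi(k)+1$,
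$$\operatorname{gain}(D_k)\le Ne^{\varphi(k-1)}+N^2e^{\varphi(k-2)}\le11N^2e^{\varphi(k)}.$$

*Doubling the degree.* Let $\delta_i=\max_{k\le2^i}\operatorname{size}(D_k)$, so that $\delta_0=0$. Take $i\ge1$ and $k\le N+1$ with $2^{i-1}<k\le2^i$. By (8),
$$D_k=(UCL)_k-\sum_{j=1}^{k-1}D_jD_{k-j}.$$
There are at most $N$ products. In each, the smaller index is at most $2^{i-1}$ and the larger lies in $(2^{i-2},2^i]$. Apply (3), using the size of the factor with the smaller index and the gain of the other. This gives
$$\delta_i\le\tau'+\kappa_i\delta_{i-1},\qquad\kappa_i=\max\Big\{1,\ 11N^3\exp\big(71\sqrt{\alpha n2^i}-2^{i-2}\big)\Big\}.$$
Now
$$\ln\kappa_i\le\big(71\sqrt{\alpha n2^i}-2^{i-3}\big)_++\big(\ln(11N^3)-2^{i-3}\big)_+.$$
The first term vanishes unless $2^{i/2}<568\sqrt{\alpha n}$. Its sum over $i$ is bounded by a geometric series and is $O(\alpha n)$. The second term is $O(\log N)$ and is nonzero for only $O(\log\log N)$ values of $i$. After $\lceil\log(N+1)\rceil$ doublings we obtain
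$$\max_k\operatorname{size}(D_k)\le\lceil\log(N+1)\rceil\,\tau'\prod_i\kappa_i\le\tau\exp O(\alpha n+\log N\log\log N).$$

Finally, $GL_{k-1}-L_k=(G-L_1)L_{k-1}-D_k$. The sum of the sizes of these operators is at most $\tau\Gamma+N\max_k\operatorname{size}(D_k)$, which has the stated form. ∎

### B.3 Proof of Theorem 3 (quantum space bound)

*Part 1.* The reference trajectory $\sigma$ is itself an envelope, so $\|\sigma\|_\infty\le1$. Define
$$\hat\rho=\sum_{k=0}^NL_k\sigma,\qquad\Delta=\hat\rho-\sigma-G\hat\rho=\sum_{k=1}^{N+1}(L_k-GL_{k-1})\sigma.$$
The gain bounds give $\pm\hat\rho_t(x)\le\Gamma\sigma_t$, and Proposition 12 bounds $\|\Delta\|_1$.

We have $\hat\rho_0(x)=\sigma_0$. Since $(Gg)_t=\Phi_t(Gg)_{t-1}+\gamma V_t^xg_{t-1}$,
$$\hat\rho_t(x)=(\Phi_t+\gamma V_t^x)\hat\rho_{t-1}(x)+\Delta_t(x)-\Phi_t\Delta_{t-1}(x).$$
The map $\Phi_t+\gamma V_t^x$ is a channel, so it does not increase the trace norm. With (4),
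$$\mathbb E_x\|\rho_t(x)-\hat\rho_t(x)\|_{\rm tr}\le2T\|\Delta\|_1\le2T^32^{-n/8}\exp O(\alpha n+\log N\log\log N).$$

By (1), $\log N\log\log N\le3cn$. So this error is at most $2^{-n/8+O(\alpha n)+O(cn)}$, and $\Gamma\le2^{O(\alpha n)+O(cn)}$, with absolute implied constants. Choose $\alpha$, and then $c$, small enough that (1) holds, the error is at most $2^{-n/16}$, and $\Gamma\le2^{n/16}$.

*Part 2.* Let $(E_x)_{x\in\mathcal X}$ be the final measurement. Then
$$\mathbb E_x\operatorname{Tr}E_x\rho_T(x)\le2^{-n/16}+\frac{2^{n/16}}{|\mathcal X|}\sum_x\operatorname{Tr}E_x\sigma_T\le2^{-n/16}+2^{n/16-n}.$$

*Part 3.* Averaging $\rho=\sigma+G\rho$ over $x$ gives
$$\|\mathbb E_x\rho_T(x)-\sigma_T\|_{\rm tr}\le\sum_{u=0}^{T-1}\mathbb E_z\|\mathbb E_xe_z(x)\rho_u(x)\|_{\rm tr}.$$
Replacing $\rho_u$ by $\hat\rho_u$ changes each summand by at most $2^{-n/16}$. Write $\hat\rho_u(x)=2^{n/16}\sigma_u^{1/2}Y(x)\sigma_u^{1/2}$ with $\|Y(x)\|\le1$. By Cauchy–Schwarz and (5),
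$$\mathbb E_z\|\sigma_u^{1/2}Y_z\sigma_u^{1/2}\|_{\rm tr}\le\mathbb E_z\|Y_z\sigma_u^{1/2}\|_F\le2^{-n/2}.$$
The total is at most $2T\cdot2^{-n/16}\le2^{-n/20}$. ∎

### B.4 Proof of Corollary 4 (noisy parity)

For the upper bound, store $O(n/\gamma^2)$ samples and output the parity that agrees with most of them, as in Garg et al. (2021). Hoeffding's inequality and a union bound over the $2^n$ parities give correctness. In the stated range of $\gamma$, this uses fewer than $2^{c'n}$ samples.

For $\gamma\le c$, the lower bound is Theorem 3(2), provided that $c'\le c$.

For $\gamma>c$ we use the noiseless theorem of arXiv:2612.45339. It gives constants $\kappa,c_1>0$ such that a quantum learner with at most $\kappa n^2$ qubits and $2^{c_1n}$ noiseless samples finds the secret with probability at most $2^{-c_1n}$. A learner for noisy labels yields one for noiseless labels by flipping labels itself. Taking $c'\le c_1$, it therefore needs more than $\kappa n^2\ge\kappa c^2n^2/\gamma^2$ qubits. ∎

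## References

- M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 2002.
- M.-D. Choi. Completely positive linear maps on complex matrices. *Linear Algebra and its Applications*, 1975.
- M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.
- S. Garg, P. K. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. *APPROX/RANDOM*, 2021.
- S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.
- Hamoudi, Magniez, Vidick, and Wu. Recent work on parity learning with $n^2/10$ qubits, as reported in arXiv:2612.49123.
- D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
- Q. Liu, R. Raz, and W. Zhan. Memory-sample lower bounds for learning with classical-quantum hybrid memory. *STOC*, 2023.
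- X. Lyu, A. Tal, H. Wu, and J. Yang. Tight time-space lower bounds for constant-pass learning. *FOCS*, 2023.
- R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.
- R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.
- A. Rudra and M. Wootters. Every list-decodable code for high noise has abundant near-optimal rate puncturings. *STOC*, 2014.
- J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.
- R. Wang. Decision-observable reinforcement learning: priced audits, verified outcomes, and certified memory. arXiv preprint, November 2026.
- M. Wootters. On the list decodability of random linear codes with large error rates. *STOC*, 2013.
- arXiv:2612.45339. Fast learning requires good memory, even quantum memory: a tight time-space lower bound for parity learning.
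- arXiv:2612.49123. An optimal memory lower bound for learning parity with noise.
- arXiv:2612.50783. Sample–memory tradeoffs for one-pass learning with noisy labels.
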